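\documentclass[12pt,a4paper]{article}
\usepackage[total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Sn}{\mathbf{S}_n}
\newcommand{\St}{\widetilde{\mathbf{S}}_n}
\newcommand{\Rn}{\widehat{\mathbf{R}}_n}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zh}{\widehat{\mathbf{z}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\Tr}{Tr}
\title{\textbf{\Large Asymptotic normality of Gaussian copula dependence coefficients via rescaled normal scores}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.} This article gives a short proof of the theorem of De Keyser and Gijbels on the rank-based estimation of $\Phi$-dependence between random vectors under a Gaussian copula. Each vector of normal scores is rescaled to the length of the unobserved Gaussian vector that it approximates. This leaves the estimator unchanged, and two moments of the beta distribution suffice to show that the rescaled scores may be replaced by the Gaussian sample. The classical central limit theorem then applies, and no limit theory for rank statistics or empirical measures is needed. All variance formulas of the original theorem are obtained, and one of their terms turns out to be zero.

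\par\noindent\rule{\textwidth}{0.4pt}

\section*{1. Introduction}

Dependence between several groups of random variables can be quantified by a divergence between their joint law and the product of the laws of the groups. Mutual information and the Hellinger distance are familiar examples. Under a Gaussian copula, such a $\Phi$-dependence measure is a function of a correlation matrix, and it is estimated by inserting the normal scores rank correlations. Theorem 1 of De Keyser and Gijbels (2023) establishes the asymptotic normality of this estimator and identifies its variance.

Their proof follows the scheme of Mordant and Segers (2022). It differentiates the measure, composes the result with the derivative of the map from covariance to correlation matrices, and passes to a Gaussian random matrix limit. The effect of ranking the data is covered by quoting Theorem 3.1 of Klaassen and Wellner (1997). That expansion belongs to the theory of rank statistics with unbounded scores, see Ruymgaart et al.\ (1972), and it carries the probabilistic difficulty of the theorem.

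More direct treatments of normal scores exist. Hoff et al.\ (2014, Theorem 3.1) replace the scores by Gaussian data in certain quadratic forms. They condition on one coordinate of the sample, and quote de Wet and Venter (1972) for the size of the error in that coordinate. Closest to our argument is Zhao (2026, Section 3), who combines this conditioning with the fixed length of the score vectors. He expands the rank-based and the Gaussian sample correlation matrices, shows that their leading terms agree, and obtains a sharp remainder bound that also holds in high dimensions. His estimate for one coordinate rests on a Wasserstein bound of Bobkov and Ledoux (2019) and on a comparison of the grid of scores with the normal law.

We borrow the conditioning from Hoff et al.\ and the use of a length constraint from Zhao, and simplify in three places. First, we give each score vector the \emph{random} length of its Gaussian counterpart. The dependence measure does not notice this change, and afterwards no correlation matrix has to be expanded and the normalizing constant of the scores need not be estimated. Second, the quoted results for one coordinate are replaced by a few lines on beta moments. Third, differentiating logarithms reduces each of the three gradient calculations to a short identity.

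Section 2 fixes the notation, and Section 3 proves two bounds on normal scores. The theorem is stated and illustrated in Section 4, and Section 5 contains some closing comments. The deduction of the theorem from the two bounds is in the Appendix.

\section*{2. Notation and model}

Let $\mathbf{X}=(\mathbf{X}_1,\dots,\mathbf{X}_k)$ consist of $k$ random vectors of dimensions $d_1,\dots,d_k$. We number its $q=d_1+\dots+d_k$ scalar coordinates as $X_1,\dots,X_q$, and assume that their cdf's $G_1,\dots,G_q$ are continuous. With $\phi$ the standard normal cdf, $\mathbf{X}$ has a Gaussian copula with correlation matrix $\R$ if
\[
\Z=\big(\phi^{-1}(G_1(X_1)),\dots,\phi^{-1}(G_q(X_q))\big)^{\T}\sim\mathcal{N}(\mathbf{0},\R).
\]
We assume this throughout, with $\R$ positive definite.

An i.i.d.\ sample of size $n\ge2$ from $\mathbf{X}$ determines an unobserved sample $\Z^{(1)},\dots,\Z^{(n)}$ from $\Z$. Collect its $j$th coordinates in $\z_j\in\mathbb{R}^n$. Almost surely the entries of $\z_j$ are distinct, and they then have the same ranks as the observations of $X_j$. Replacing the entry of rank $r$ by $\phi^{-1}(r/(n+1))$ gives the vector $\zh_j$ of normal scores. In terms of the Euclidean inner product and norm, the matrix $\Rn$ of normal scores rank correlations is
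\[
(\Rn)_{jm}=\frac{\langle\zh_j,\zh_m\rangle}{\|\zh_j\|\,\|\zh_m\|}.
\]

For a $q\times q$ matrix $\mathbf{A}$, let $\mathbf{A}_0$ be its block diagonal part, with blocks of sizes $d_1,\dots,d_k$, and let $\mathbf{D}_{\mathbf{A}}$ be its diagonal part. We read $\mathbf{A}_0^{-1}$ as $(\mathbf{A}_0)^{-1}$. For positive definite $\Sg$, write $f_{\Sg}$ for the $\mathcal{N}(\mathbf{0},\Sg)$ density and $\E_{\Sg}$ for the expectation when $\Z$ has this density.

\medskip\noindent\textbf{Definition 1. (Gaussian $\Phi$-dependence)} For a convex $\Phi:(0,\infty)\to\mathbb{R}$ with $\Phi(1)=0$, put
\begin{equation}\label{eq:def}
\D_\Phi(\Sg)=\int_{\mathbb{R}^q}f_{\Sg_0}(\x)\,\Phi\!\left(\frac{f_{\Sg}(\x)}{f_{\Sg_0}(\x)}\right)d\x .
\end{equation}

This is the quantity $\D_\Phi^{\mathcal{N}}$ of De Keyser and Gijbels (2023). If $\boldsymbol{\Lambda}$ is diagonal with positive diagonal entries, then $(\boldsymbol{\Lambda}\Sg\boldsymbol{\Lambda})_0=\boldsymbol{\Lambda}\Sg_0\boldsymbol{\Lambda}$, and substituting $\boldsymbol{\Lambda}\x$ for $\x$ gives
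\begin{equation}\label{eq:inv}
\D_\Phi(\boldsymbol{\Lambda}\Sg\boldsymbol{\Lambda})=\D_\Phi(\Sg).
\end{equation}
In particular, the map $\Sg\mapsto\D_\Phi(\mathbf{D}_{\Sg}^{-1/2}\Sg\mathbf{D}_{\Sg}^{-1/2})$, which those authors assume to be differentiable, is $\D_\Phi$ itself. The gradient $\nabla g$ of a function $g$ on symmetric matrices is the symmetric matrix for which the Fr\'echet derivative of $g$ is $\mathbf{H}\mapsto\Tr((\nabla g)\mathbf{H})$.

\section*{3. Normal scores}

\noindent\textit{3.1. A single coordinate}

\medskip We first bound the distance between a Gaussian sample and its scores.

\medskip\noindent\textbf{Proposition 1.} \textit{For every $j$, we have $\E\|\z_j-\zh_j\|^2\le2\pi(4+\log n)$.}

\begin{proof}
For $x\ge0$,
\[
1-\phi(x)=\int_0^\infty\phi'(x+s)\,ds\le\phi'(x)\int_0^\infty e^{-s^2/2}\,ds=\sqrt{\pi/2}\;\phi'(x).
\]
By symmetry, this classical bound on Mills' ratio gives $(\phi^{-1})'(u)\le\sqrt{\pi/2}\,\big(u^{-1}+(1-u)^{-1}\big)$ on $(0,1)$. Integrating between $p$ and $u$ and squaring, we get
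\[
\big(\phi^{-1}(u)-\phi^{-1}(p)\big)^2\le\pi\log^2\frac{u}{p}+\pi\log^2\frac{1-u}{1-p}.
\]
The entry of rank $r$ in $\z_j$ is $\phi^{-1}(U_r)$, where the uniform order statistic $U_r$ has the $\mathrm{Beta}(r,n+1-r)$ law. Take $u=U_r$ and $p=r/(n+1)$, and put $V_r=(n+1)U_r/r$. Since $1-U_r$ is distributed as $U_{n+1-r}$, summing over $r$ gives
\[
\E\|\z_j-\zh_j\|^2\le2\pi\sum_{r=1}^n\E\log^2V_r .
\]
Now $\log^2t\le t+t^{-1}-2$, because $s^2\le2\cosh s-2$. For $r\ge2$, the beta moments $\E U_r=r/(n+1)$ and $\E U_r^{-1}=n/(r-1)$ therefore yield
\[
\E\log^2V_r\le\frac{rn}{(r-1)(n+1)}-1\le\frac1{r-1}.
\]
The density of $V_1$ is at most $1$, and $\log^2t\le t$ for $t\ge1$, so $\E\log^2V_1\le\int_0^1\log^2t\,dt+\E V_1=3$. The sum is thus at most $4+\log n$.
\end{proof}

\noindent\textit{3.2. Matching the lengths}

\medskip Define the rescaled scores and two $q\times q$ Gram matrices by
\[
\y_j=\frac{\|\z_j\|}{\|\zh_j\|}\,\zh_j,\qquad
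(\St)_{jm}=\frac{\langle\y_j,\y_m\rangle}{n},\qquad
(\Sn)_{jm}=\frac{\langle\z_j,\z_m\rangle}{n}.
\]
The first matrix is a rescaling of $\Rn$, and the second is an i.i.d.\ average:
\begin{equation}\label{eq:gram}
\St=\mathbf{D}_{\Sn}^{1/2}\,\Rn\,\mathbf{D}_{\Sn}^{1/2},\qquad
\Sn=\frac1n\sum_{\ell=1}^n\Z^{(\ell)}(\Z^{(\ell)})^{\T}.
\end{equation}

\noindent\textbf{Proposition 2.} \textit{For all $j$ and $m$, we have $\E|(\St-\Sn)_{jm}|\le24\pi(4+\log n)/n$.}

\begin{proof}
Put $\e_j=\y_j-\z_j$ and $b=8\pi(4+\log n)$. We show that each term on the right of
\[
n(\St-\Sn)_{jm}=\langle\e_j,\z_m\rangle+\langle\e_m,\z_j\rangle+\langle\e_j,\e_m\rangle
\]
has expected absolute value at most $b$. Since $\|\y_j-\zh_j\|=\big|\|\z_j\|-\|\zh_j\|\big|\le\|\z_j-\zh_j\|$, we have $\|\e_j\|\le2\|\z_j-\zh_j\|$. Hence $\E\|\e_j\|^2\le b$ by Proposition 1, and the Cauchy--Schwarz inequality settles the last term.

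For the first term, write $\z_m=\rho\z_j+\mathbf{w}$, with $\rho$ the $(j,m)$ entry of $\R$. The vector $\mathbf{w}\sim\mathcal{N}(\mathbf{0},(1-\rho^2)\mathbb{I}_n)$ is independent of $\z_j$, and $\e_j$ is a function of $\z_j$. Thus $\E\langle\e_j,\mathbf{w}\rangle^2=(1-\rho^2)\E\|\e_j\|^2\le b$. Moreover, the equality of lengths $\|\z_j+\e_j\|=\|\z_j\|$ says that $\langle\e_j,\z_j\rangle=-\|\e_j\|^2/2$. Therefore
\[
\E|\langle\e_j,\z_m\rangle|\le b/2+\sqrt b\le b .
\]
Exchanging $j$ and $m$ gives the same bound for the second term.
\end{proof}

\noindent\textit{Remark 1.} These rates are not new, and they are not sharp. Bounds with $\log\log n$ in place of $\log n$ are in Zhao (2026). See also Karamikabir and Arashi (2026, Lemma A.1), who likewise compare order statistics with their scores on a logarithmic scale. Any bound $o(\sqrt n)$ in Proposition 1 is enough here, which is what makes room for an elementary proof.

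\section*{4. Statistical inference}

The following is Theorem 1 of De Keyser and Gijbels (2023), with two small additions: differentiability is required only at $\R$, and the variance is given a second, shorter form. The estimator $\D_\Phi(\Rn)$ is well defined and finite with probability tending to one, as the proof shows, and may be given any value otherwise.

\medskip\noindent\textbf{Theorem 1.} \textit{Let $\mathbf{X}$ have continuous marginals and a Gaussian copula with positive definite correlation matrix $\R$.}

\smallskip\noindent(i) \textit{If $\D_\Phi$ is Fr\'echet differentiable at $\R$, with gradient $\M_\Phi$, then}
\[
\sqrt n\big(\D_\Phi(\Rn)-\D_\Phi(\R)\big)\xrightarrow{d}\mathcal{N}(0,\zeta_\Phi^2),
\]
\textit{where}
\[
\zeta_\Phi^2=2\Tr\Big(\big(\R(\M_\Phi-\mathbf{D}_{\M_\Phi\R})\big)^2\Big)=2\Tr\big((\R\M_\Phi)^2\big).
\]

\noindent(ii) \textit{If, in addition, \eqref{eq:def} may be differentiated under the integral sign at $\R$, then}
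\begin{equation}\label{eq:M}
\begin{split}
\M_\Phi=\frac12\Big(&\mathbf{F}_1-\D_\Phi(\R)\R_0^{-1}-\E_{\R}[\alpha'(\Z)]\,(\R^{-1}-\R_0^{-1})\\
&+\R^{-1}\E_{\R}[\alpha'(\Z)\Z\Z^{\T}]\R^{-1}-\mathbf{F}_2\Big),
\end{split}
\end{equation}
\textit{where $\alpha=\Phi(f_{\R}/f_{\R_0})$, $\alpha'=\Phi'(f_{\R}/f_{\R_0})$ and}
\[
\mathbf{F}_1=\R_0^{-1}\big(\E_{\R_0}[\alpha(\Z)\Z\Z^{\T}]\big)_0\R_0^{-1},\qquad
\mathbf{F}_2=\R_0^{-1}\big(\E_{\R}[\alpha'(\Z)\Z\Z^{\T}]\big)_0\R_0^{-1}.
\]

\noindent(iii) \textit{Both hypotheses hold for $\Phi(t)=t\log t$ and for $\Phi(t)=(\sqrt t-1)^2$, with}
\begin{align*}
\M_{t\log t}&=-\tfrac12(\R^{-1}-\R_0^{-1}),\\
\M_{(\sqrt t-1)^2}&=\frac{2^{q/2}\exp\big(-\frac12\D_{t\log t}(\R)\big)}{|\mathbb{I}_q+\R_0^{-1}\R|^{1/2}}\\
&\qquad\times\Big[-\tfrac12(\R^{-1}-\R_0^{-1})+(\mathbb{I}_q+\R_0^{-1}\R)^{-1}\R_0^{-1}-\boldsymbol{\gamma}\Big],
\end{align*}
\textit{where $\boldsymbol{\gamma}=\R_0^{-1}\mathbf{J}_0\R_0^{-1}$ and $\mathbf{J}=\R(\mathbb{I}_q+\R_0^{-1}\R)^{-1}$.}

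\medskip Here, as in the original statement, formula \eqref{eq:M} presupposes that its terms are defined, that is, that $\alpha'$ exists almost everywhere and that the expectations exist. A normal law with variance zero is the point mass at zero.

\medskip\noindent\textit{Remark 2.} The two expressions for $\zeta_\Phi^2$ agree because scale invariance forces $\mathbf{D}_{\M_\Phi\R}=\mathbf{0}$. This is the condition that Hoff et al.\ (2014) impose on their quadratic forms. Segers et al.\ (2014, Lemma 2.7) show that it expresses orthogonality to changes in the marginals.

\medskip\noindent\textbf{Example 1.} For the mutual information, $\R\M_{t\log t}=\frac12(\R\R_0^{-1}-\mathbb{I}_q)$ has zero diagonal blocks. Writing $\R_{im}$ for the blocks of $\R$, we find
\[
\zeta_{t\log t}^2=\sum_{1\le i<m\le k}\Tr\big(\R_{ii}^{-1}\R_{im}\R_{mm}^{-1}\R_{mi}\big),
\]
the sum of the squared canonical correlations over all pairs of groups. Take two groups of size two, with correlation $\rho_1$ within each group and $\rho_2$ across the groups. Then $\zeta_{t\log t}=2|\rho_2|/(1+\rho_1)$, in agreement with Example 4 of De Keyser and Gijbels (2023).

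\section*{5. Discussion}

The ranks enter the argument only through Propositions 1 and 2, and the proof of Theorem 1(i) uses nothing about $\D_\Phi$ except its differentiability and the invariance \eqref{eq:inv}. It therefore applies to every differentiable function of the correlation matrix. Applied to a single correlation, expansion \eqref{eq:lin} below returns the asymptotic linearity proved by Klaassen and Wellner (1997), which was the starting point of the original proof. What is given up for brevity is the sharp second-order behaviour and the uniformity in growing dimension obtained by Zhao (2026). Neither is needed for Theorem 1.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \textit{Memoirs of the American Mathematical Society}, 261(1259).
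\item De Keyser, S. and Gijbels, I. (2023). Parametric dependence between random vectors via copula-based divergence measures. arXiv:2302.13611.
\item de Wet, T. and Venter, J. H. (1972). Asymptotic distributions of certain test criteria of normality. \textit{South African Statistical Journal}, 6, 135--149.
\item Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. \textit{Bernoulli}, 20, 604--622.
\item Karamikabir, H. and Arashi, M. (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.
\item Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \textit{Bernoulli}, 3, 55--77.
\item Mordant, G. and Segers, J. (2022). Measuring dependence between random vectors via optimal transport. \textit{Journal of Multivariate Analysis}, 189, 104912.
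\item Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. \textit{Annals of Mathematical Statistics}, 43, 1122--1135.
\item Segers, J., van den Akker, R. and Werker, B. J. M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. \textit{Annals of Statistics}, 42, 1911--1940.
\item Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
\end{list}}

\section*{Appendix}

\noindent\textbf{Proof of Theorem 1}

\medskip\noindent We compute the gradients in (iii) and (ii) and then prove (i). The computations use the standard rules
\[
\nabla\log|\Sg|=\Sg^{-1},\quad
\nabla(\x^{\T}\Sg^{-1}\x)=-\Sg^{-1}\x\x^{\T}\Sg^{-1},\quad
\Tr(\mathbf{A}\mathbf{H}_0)=\Tr(\mathbf{A}_0\mathbf{H}).
\]
By the last rule, differentiating through $\Sg\mapsto\Sg_0$ amounts to taking the block diagonal part of the gradient.

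\medskip\noindent\underline{Mutual information and Hellinger distance}

\medskip\noindent The integrands in \eqref{eq:def} are $f_{\Sg}\log(f_{\Sg}/f_{\Sg_0})$ and $f_{\Sg}+f_{\Sg_0}-2\sqrt{f_{\Sg}f_{\Sg_0}}$. They are smooth in $\Sg$. For $\Sg$ near $\R$, they and their gradients are bounded by $C(1+\|\x\|^4)e^{-c\|\x\|^2}$ for some $C,c>0$, so both hypotheses hold by dominated convergence.

Since $\E_{\Sg}[\Z^{\T}\Sg_0^{-1}\Z]=q=\E_{\Sg}[\Z^{\T}\Sg^{-1}\Z]$, we have $\D_{t\log t}(\Sg)=\frac12\log|\Sg_0|-\frac12\log|\Sg|$. Its gradient at $\R$ is $\frac12(\R_0^{-1}-\R^{-1})$, as claimed.

Next, $\D_{(\sqrt t-1)^2}=2-2a$, where $a$ is the Gaussian integral
\[
a(\Sg)=\int\sqrt{f_{\Sg}f_{\Sg_0}}\,d\x=2^{q/2}|\Sg|^{1/4}|\Sg_0|^{1/4}|\Sg+\Sg_0|^{-1/2}.
\]
With $\K=(\R+\R_0)^{-1}$, it follows that
\[
\M_{(\sqrt t-1)^2}=-2a(\R)\,\nabla\log a(\R)=a(\R)\big[\K+\K_0-\tfrac12\R^{-1}-\tfrac12\R_0^{-1}\big].
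\]
The scalar factor in (iii) equals $a(\R)$. Also $(\mathbb{I}_q+\R_0^{-1}\R)^{-1}=\K\R_0$, so that $\mathbf{J}=\R_0-\R_0\K\R_0$ and $\boldsymbol{\gamma}=\R_0^{-1}-\K_0$. Hence the brackets agree as well, which proves (iii).

\medskip\noindent\underline{General $\Phi$}

\medskip\noindent The gradients of $\log f_{\Sg}(\x)$ and $\log f_{\Sg_0}(\x)$ at $\Sg=\R$ are
\[
\mathbf{A}=\tfrac12\big(\R^{-1}\x\x^{\T}\R^{-1}-\R^{-1}\big),\qquad
\mathbf{B}=\tfrac12\big(\R_0^{-1}(\x\x^{\T})_0\R_0^{-1}-\R_0^{-1}\big).
\]
By the product and chain rules, the integrand in \eqref{eq:def} has gradient $f_{\R_0}\alpha\mathbf{B}+f_{\R}\alpha'(\mathbf{A}-\mathbf{B})$. Integration gives
\[
\M_\Phi=\E_{\R_0}[\alpha\mathbf{B}]+\E_{\R}[\alpha'(\mathbf{A}-\mathbf{B})],
\]
with all functions evaluated at $\Z$. Inserting $\mathbf{A}$, $\mathbf{B}$ and $\E_{\R_0}[\alpha]=\D_\Phi(\R)$ gives \eqref{eq:M}, which proves (ii).

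\medskip\noindent\underline{The limit law}

\medskip\noindent Write $\M=\M_\Phi$. The central limit theorem gives $\Sn-\R=O_p(n^{-1/2})$, and Proposition 2 with Markov's inequality gives $\St-\Sn=o_p(n^{-1/2})$. So, with probability tending to one, $\St$ lies in a neighbourhood of $\R$ consisting of positive definite matrices at which $\D_\Phi$ is finite. On this event, \eqref{eq:gram} and \eqref{eq:inv} show that $\Rn$ is positive definite and that $\D_\Phi(\Rn)=\D_\Phi(\St)$. Differentiability at $\R$ now yields
\begin{equation}\label{eq:lin}
\begin{split}
\sqrt n\big(\D_\Phi(\Rn)-\D_\Phi(\R)\big)&=\sqrt n\Tr\big(\M(\St-\R)\big)+o_p(1)\\
&=\frac1{\sqrt n}\sum_{\ell=1}^n\Big((\Z^{(\ell)})^{\T}\M\Z^{(\ell)}-\Tr(\M\R)\Big)+o_p(1).
\end{split}
\end{equation}
The form $\Z^{\T}\M\Z$ is distributed as $\sum_j\lambda_j\xi_j^2$, where the $\lambda_j$ are the eigenvalues of $\R^{1/2}\M\R^{1/2}$ and the $\xi_j$ are independent standard normal variables. The summands in \eqref{eq:lin} are therefore i.i.d.\ with mean zero and variance $2\sum_j\lambda_j^2=2\Tr((\R\M)^2)$, and the central limit theorem gives the normal limit with this variance.

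Finally, take $\Sg=\R$ and $\boldsymbol{\Lambda}=\mathbb{I}_q+t\mathbf{H}$ in \eqref{eq:inv}, with $\mathbf{H}$ any diagonal matrix. Differentiating at $t=0$ gives
\[
0=\Tr\big(\M(\mathbf{H}\R+\R\mathbf{H})\big)=2\Tr(\mathbf{H}\M\R).
\]
Thus $\mathbf{D}_{\M\R}=\mathbf{0}$, the two expressions for $\zeta_\Phi^2$ coincide, and (i) is proved. \hfill\qedsymbol

\end{document}
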